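\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
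\newcommand{\be}{\mathbf e}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bDelta}{\boldsymbol\Delta}\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\hX}{\hat{\mathbf X}}\newcommand{\tX}{\tilde{\mathbf X}}
\newcommand{\hU}{\hat{\mathbf U}}\newcommand{\hD}{\hat{\mathbf D}}
\newcommand{\hP}{\hat{\mathbf P}}
\newcommand{\PP}{\mathbb P}\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\ti}[1]{\|#1\|_{2\to\infty}}
\newcommand{\row}[1]{#1_{i\cdot}}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Weighted Random Dot Product Graphs:\\ Optimal Estimation at Growing Moment Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted random dot product graph (WRDPG) of Marenco et al., each node has a sequence of latent positions, whose $k$-th terms encode the $k$-th moments of the edge weights. The known guarantees for the adjacency spectral embedding (ASE) in this model concern one fixed $k$ and sub-Weibull weights. We determine how much of the sequence can be recovered from a graph on $N$ nodes, and how accurately. Capping the weights at one data-driven level before embedding attains the minimax $2\to\infty$ error over graphs of bounded coherence, up to a constant that depends neither on $k$ nor on the tails. The $k$-th positions are recoverable exactly when the top $(\log N)/N$ fraction of the weight distribution carries a vanishing share of the $k$-th moment. For tails $\exp(-t^{1/\theta})$ and $k\theta\sim\gamma\log N$, we also find the exact error exponent of the plain ASE. That exponent is optimal up to $\gamma=0.186\ldots$; the ASE remains consistent and asymptotically normal below $\gamma=0.373\ldots$, and then breaks down. The capped embedding is asymptotically normal for $\gamma<1/2$ and consistent for $\gamma<1$, a threshold that no estimator can pass. At fixed $k$, the sharp rate $N^{-1/2}\log^{1/2}N$ replaces the published rate $N^{-1/2}\log^{k\theta}N$.
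\end{abstract}

\noindent\textbf{Keywords:} Weighted networks $\cdot$ Spectral embedding $\cdot$ High-order moments $\cdot$ Minimax estimation

\section{Introduction}

Relational data often record the strength of a tie as well as its presence. Latent position models explain such data through unobserved nodal features, and estimates of those features are the usual input to clustering, testing and simulation.

In the Random Dot Product Graph (RDPG), node $i$ has a position $\bx_i\in\RR^d$ and is joined to node $j$ with probability $\bx_i^\top\bx_j$. The Adjacency Spectral Embedding (ASE) estimates the positions by the scaled leading eigenvectors of the adjacency matrix. It is consistent uniformly over the nodes, and its rows are asymptotically normal~\cite{athreya}.

Gallagher et al.~\cite{gallagher} carried these results over to weighted graphs whose mean matrix has low rank. Marenco, Bermolen, Fiori, Larroca and Mateos~\cite{marenco} then proposed the weighted (W)RDPG, which describes all the moments of the weights. Node $i$ now has a sequence $\{\bx_i[k]\}_k$, and $\EE W_{ij}^k=\bx_i^\top[k]\bx_j[k]$. The matrix $\bX[k]$ of $k$-th positions is estimated by the ASE $\hX[k]$ of the entrywise power $\bW^{(k)}$. For fixed $k$ and sub-Weibull weights with parameter $\theta$, their main result \cite[Theorem 3.1]{marenco} states that, with high probability and for some orthogonal $\bQ_k$,
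\begin{equation}\label{eq:old}
\ti{\hX[k]\bQ_k-\bX[k]}=O\big(N^{-1/2}\log^{k\theta}N\big),
\end{equation}
with an unspecified dependence on $k$. It is accompanied by a central limit theorem, also for fixed $k$.

Finer tools exist for a single matrix of fixed order. Leave-one-out analysis gives sharp row-wise expansions under light tails~\cite{abbe,chen,tangcape,xie}, and even the limit law of the largest row error is known for Gaussian noise~\cite{changcape}. Yan and Levin~\cite{yanlevin} obtained minimax lower bounds in the $2\to\infty$ norm for binary graphs. Wang and Fan~\cite{wangfan} allow noise with only a finite variance. They use a truncated spectral initialization and a Huber loss, with a threshold set from the variance.

These results do not say how far along the latent sequence one can go. The question matters because high moments are what give the model its discriminative power and what feed its graph generator. The loss of accuracy with $k$ is observed numerically in \cite[Section 2.5]{marenco}. Its cause is that $W_{ij}^k$ becomes heavy-tailed as $k$ grows, even for Gaussian weights, and eventually its variance no longer measures the difficulty of the problem. For scalar samples, critical moment orders are studied in~\cite{angeletti,kagan}. Ben Arous, Bogachev and Molchanov~\cite{benarous} found two critical points for sums of random exponentials, one for the law of large numbers and one for the central limit theorem. A graph adds a further difficulty: a node is seen through only $N-1$ weights, but its embedding can be ruined by any of the $\binom N2$ weights.

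\subsection{Proposed approach and contributions}

We cap all the weights at the smallest level that leaves every node with fewer than $\log N$ larger incident weights. We then embed the entrywise powers of the capped matrix. The cap is the same for every $k$ and has no tuning parameter. Our contributions are the following.

(i) We bound the $2\to\infty$ error of the capped and the plain ASE simultaneously over moment orders (Theorem~\ref{thm:consistency}). No tail condition is imposed, and the constants do not depend on $k$ or on a condition number. At fixed $k$, this replaces $\log^{k\theta}N$ in \eqref{eq:old} by $\log^{1/2}N$.

(ii) We prove a matching minimax lower bound for every tail behavior and every order, over graphs of bounded coherence (Theorem~\ref{thm:lower}). A necessary and sufficient condition for recovering the $k$-th positions follows (Corollary~\ref{cor:iff}).

(iii) For Weibull-type tails and $k\theta\sim\gamma\log N$, we find the exact error exponent of the plain ASE and prove central limit theorems for both estimators (Theorems~\ref{thm:phase} and~\ref{thm:clt}). Let $\gamma_c=0.3733\ldots$ be the root in $(0,1)$ of $\gamma\log(2e/\gamma)=1$. With errors measured relative to the size of the positions, the ranges are as follows.
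\begin{center}
\begin{tabular}{lccc}
\hline
 & Optimal error exponent & Asymptotic normality & Uniform consistency\\
\hline
Plain ASE & $\gamma\le\gamma_c/2$ & $\gamma<\gamma_c$ & $\gamma<\gamma_c$\\
Capped ASE & $\gamma<1$ & $\gamma<1/2$ & $\gamma<1$\\
\hline
\end{tabular}
\end{center}

Several ingredients are borrowed. The leave-one-out decoupling follows~\cite{abbe,chen}. Capping at an order statistic is a classical device in mean estimation; see~\cite{lugosi}. Our rate, and the two-case perturbation in our lower bound, adapt ideas of Dang, Lee, Song and Valiant~\cite{dang} for a scalar mean. The breakdown of the ASE comes from large entries creating large eigenvalues, as in heavy-tailed Wigner matrices~\cite{soshnikov}.

Section~\ref{sec:model} introduces the model, the estimators and some examples. Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:conclusions} concludes. Two technical steps are left to the appendices.

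\subsection*{Notational conventions}

Matrices and vectors are written in bold. The $i$-th row of $\bA$ is $\row\bA$, and $\bA^{(k)}$ is its entrywise $k$-th power. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ti\bA=\max_i\|\row\bA\|$. With $O(d)$ the orthogonal group, errors are measured in the pseudometric
\[
\dist(\bA,\bB):=\min_{\bQ\in O(d)}\ti{\bA\bQ-\bB}.
\]
Throughout, $p:=(\log N)/N$. Constants $c,C>0$ may change from line to line. An event holds \emph{whp} if its probability tends to one, and $u=O_{\PP}(v)$ means that $u/v$ is tight. We write $u\doteq v$ if $u=vN^{o(1)}$, and $u\ll v$ if $u\le N^{-\eta}v$ for some fixed $\eta>0$ and all large $N$. For random quantities, these two relations are required to hold whp.

\section{Weighted RDPG model}\label{sec:model}

This section sets up the model and the two estimators, and evaluates the relevant quantities in standard cases.

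\subsection{Model specification}

\begin{definition}[WRDPG with given positions]\label{def:model}
Let $\bX[k]=[\bx_1[k],\dots,\bx_N[k]]^\top\in\RR^{N\times d}$, $k\ge1$, be deterministic. A symmetric random matrix $\bW$ with zero diagonal is a WRDPG with these positions if its entries above the diagonal are independent and $\EE W_{ij}^k=\bx_i^\top[k]\bx_j[k]$ for all $i\ne j$ and $k\ge1$.
\end{definition}

In~\cite{marenco} the latent sequences are i.i.d. Conditioning on them gives Definition~\ref{def:model}. We set
\begin{gather*}
\bM_k:=\bX[k]\bX^\top[k],\qquad \bDelta_k:=N^{-1}\bX^\top[k]\bX[k],\\
\lambda_k:=\lambda_{\min}(\bDelta_k),\qquad \mu_k:=\max_i\bx_i^\top[k]\bDelta_k^{-1}\bx_i[k].
\end{gather*}
The coherence $\mu_k$ is defined when $\lambda_k>0$, and it lies in $[d,N]$.

\begin{definition}[Envelope]\label{def:envelope}
Let $Z\ge0$ be a random variable with $z_k:=\EE Z^k\in(0,\infty)$ for all $k$. It is an envelope of $\bW$ if $\PP(|W_{ij}|>t)\le\PP(Z>t)$ for all $i\neq j$ and $t\ge0$.
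\end{definition}

Every nonzero WRDPG has an envelope, since one may take the largest of the finitely many tail functions. For $u>0$ let $q(u):=\min\{t\ge0:\PP(Z>t)\le u\}$. This function is nonincreasing, and $q(\zeta)$ has the law of $Z$ when $\zeta$ is uniform on $(0,1)$. Our error rate is expressed through
\begin{equation}\label{eq:omega}
\Psi_k(u):=\int_0^uq^k,\qquad
\omega_k:=\Psi_k(p)+\Big(p\int_p^1q^{2k}\Big)^{1/2}.
\end{equation}
The first term of $\omega_k$ is the part of $z_k$ carried by the top $p$ fraction of the distribution. The second measures the fluctuation due to the remainder. The function $\Psi_k$ is concave and satisfies $\Psi_k(u)\ge uq(u)^k$. This inequality and Cauchy--Schwarz give
\begin{equation}\label{eq:omegabounds}
\sqrt p\,z_k\le\omega_k\le2\sqrt{p\,z_{2k}},\qquad
\Psi_k(p)\le\omega_k\le2\sqrt{z_k\Psi_k(p)}.
\end{equation}

\subsection{Estimation of latent positions}

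The ASE of a symmetric matrix $\bY$ is $\hU\hD^{1/2}$. Here $\hD$ holds the positive parts of the $d$ largest eigenvalues of $\bY$, and $\hU$ holds corresponding orthonormal eigenvectors. The ASE minimizes $\|\bY-\bX\bX^\top\|_F$ over $\bX\in\RR^{N\times d}$.\footnote{One may instead select eigenvalues by magnitude and use $|\hD|^{1/2}$. The two rules agree on the events where our upper bounds are proved, and the proof of Theorem~\ref{thm:phase}(c) applies to both.} The \emph{plain ASE} $\hX[k]$ of~\cite{marenco} is the ASE of $\bW^{(k)}$.

\begin{definition}[Capped ASE]
Let $T_i$ be the $\lceil\log N\rceil$-th largest of the numbers $|W_{ij}|$, $j\ne i$, and let $T:=\max_iT_i$. Let $\phi_t(w):=\operatorname{sign}(w)\min\{|w|,t\}$ act entrywise on matrices. The capped ASE $\tX[k]$ is the ASE of $\phi_T(\bW)^{(k)}$.
\end{definition}

The estimator does not use the envelope, which enters only the analysis.

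\subsection{Examples}\label{sec:examples}

\subsubsection{Weighted stochastic block model}\label{ex:sbm}

Take a stochastic block model with $d$ blocks of sizes proportional to $N$. Let its probability matrix $\bB$ be fixed and positive definite, with positive entries. Give the edges i.i.d.\ weights distributed as a nonzero variable $G$ with finite moments, which is either nonnegative or Gaussian with positive mean. A node in block $r$ then has position $(\EE G^k)^{1/2}\bB^{1/2}\be_r$, and $Z=|G|$ is an envelope. The ratio $\EE G^k/z_k$ is positive and tends to one. Hence $\mu_k\le C$ and $cz_k\le\lambda_k\le Cz_k$, uniformly in $k$, and all the positions have norm of order $\sqrt{z_k}$.

\subsubsection{Three weight distributions}\label{ex:three}

The share $\Psi_k(p)/z_k$ will decide whether order $k=k_N$ can be recovered.
\begin{itemize}
\item If $Z$ is uniform on $[0,1]$, the share is $1-(1-p)^{k+1}$. It vanishes if and only if $k=o(N/\log N)$.
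\item If $\PP(Z>t)=\exp(-t^{1/\theta})$, the share is the probability that a Gamma variable of shape $k\theta+1$ and unit scale exceeds $\log(1/p)$. By Chebyshev's inequality and the central limit theorem, it vanishes if and only if $(\log N-k\theta)/\sqrt{\log N}\to+\infty$.
\item If $\log Z$ is standard normal, the share is the probability that an $\mathcal N(k,1)$ variable exceeds $\log q(p)=\sqrt{2\log N}+o(1)$. It vanishes if and only if $\sqrt{2\log N}-k\to+\infty$.
\end{itemize}

\section{Asymptotic results}\label{sec:results}

We use two assumptions. The first is all that the general upper bound requires.

\begin{assumption}\label{ass:rank}
Each order $k$ under consideration satisfies $\lambda_k>0$ and $\mu_k\le N/2$.
\end{assumption}

The second is used only in Sections~\ref{sec:phase} and~\ref{sec:clt}. It concerns a sequence of graphs indexed by $N$, with $d$ and the envelope $Z$ fixed, and an order $k=k_N$.

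\begin{assumption}[Weibull-type weights at logarithmic order]\label{ass:weibull}
There are $\theta,b>0$ such that both $\PP(Z>t)$ and $\PP(|W_{ij}|>t)$ equal $\exp\{-(1+o(1))(t/b)^{1/\theta}\}$ as $t\to\infty$, uniformly in $N$ and $i\ne j$. Moreover,
\[
k\theta/\log N\to\gamma\in(0,1),\qquad\lambda_k\ge z_kN^{-o(1)},\qquad\mu_k\le N^{o(1)}.
\]
\end{assumption}

At these orders, the block model of Section~\ref{ex:sbm} satisfies Assumption~\ref{ass:weibull} with Gaussian ($\theta=1/2$), Gamma ($\theta=1$) or Weibull weights.

\subsection{Consistency}

Our first result controls the error at all nodes and at many orders on a single event.

\begin{theorem}\label{thm:consistency}
For each $\alpha>0$ there are $c,C,N_0$, depending only on $\alpha$ and $d$, with the following property. Let $\bW$ be a WRDPG on $N\ge N_0$ nodes with envelope $Z$, and let $\mathcal K$ be a set of at most $N$ orders satisfying Assumption~\ref{ass:rank}.
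\begin{enumerate}
\item[(a)] With probability at least $1-N^{-\alpha}$, every $k\in\mathcal K$ with $\omega_k\le c\lambda_k$ satisfies
\[
\dist\big(\tX[k],\bX[k]\big)\le C\sqrt{\mu_k/\lambda_k}\;\omega_k .
\]
\item[(b)] Let $\delta\in(0,1)$ and $\hat\omega_k:=\omega_k+p\,q(\delta/N^2)^k$. With probability at least $1-\delta-N^{-\alpha}$, every $k\in\mathcal K$ with $\hat\omega_k\le c\lambda_k$ satisfies
\[
\dist\big(\hX[k],\bX[k]\big)\le C\sqrt{\mu_k/\lambda_k}\;\hat\omega_k .
\]
\end{enumerate}
\end{theorem}

The extra term in $\hat\omega_k$ accounts for the largest weight in the graph. Theorem~\ref{thm:phase} will show that the plain ASE really incurs it. By \eqref{eq:omegabounds}, $\omega_k$ is at most twice the variance-based rate $\sqrt{pz_{2k}}$, and we will see that it can be polynomially smaller.

The proof writes the error as a term linear in the noise plus a remainder. The next proposition bounds both. It allows for a deterministic bias, and it is proved in Appendix~\ref{app:remainder}.

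\begin{proposition}\label{prop:remainder}
Let $\bX\in\RR^{N\times d}$ have rank $d$, and let $\bX\bX^\top=\bU\bD\bU^\top$ be the spectral decomposition with $\bU\in\RR^{N\times d}$. Put $\bP=\bU\bU^\top$, $\Lambda=\lambda_{\min}(\bD)$ and $\nu=\ti\bU$. Let $\hX$ be the ASE of $\bY=\bX\bX^\top+\bE$, where $\bE=\bE^\circ+\bGamma$ and:
\begin{itemize}
\item $\bE^\circ$ is symmetric with zero diagonal, and its entries above the diagonal are independent, centered, bounded in magnitude by $B$ and of variance at most $\sigma^2$;
\item $\bGamma$ is symmetric and deterministic, with $\max_i\sum_j|\Gamma_{ij}|\le\beta$.
\end{itemize}
For each $\alpha>0$ there are $c,C,N_0$, depending only on $\alpha$ and $d$, such that the following holds. If $N\ge N_0$ and $\sigma\sqrt{N\log N}+B\log N+\beta\le\rho\le c\Lambda$, then with probability at least $1-N^{-\alpha}$,
\begin{equation}\label{eq:linear}
\|\bE\|\le\Lambda/8,\qquad\ti{\bE\bU}\le C\nu\rho,
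\end{equation}
and there is $\bQ\in O(d)$ for which the remainders
\[
\bR:=\hX\bQ-\bX-\bE\bX(\bX^\top\bX)^{-1},\qquad
\bR':=(\bI-\bP)\hX\bQ-\bE\bX(\bX^\top\bX)^{-1}
\]
satisfy
\begin{equation}\label{eq:remainder}
\max\{\ti\bR,\ti{\bR'}\}\le\frac{C\nu}{\sqrt\Lambda}\Big(\nu\rho+\beta+\frac{\rho^2}{\Lambda}\Big).
\end{equation}
In particular, $\dist(\hX,\bX)\le C\nu\rho/\sqrt\Lambda$ on this event.
\end{proposition}

We always apply it to $\bX=\bX[k]$, so that $\Lambda=N\lambda_k$ and $\nu^2=\mu_k/N$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:consistency}}]
Let $K\ge3$ be a constant to be chosen. Define
\[
\pi(t):=\max_i\frac1N\sum_{j\ne i}\PP(|W_{ij}|>t),\qquad
t_-:=\min\{t\ge0:\pi(t)\le Kp\},\qquad t_+:=q(p/K).
\]

\emph{Step 1: a deterministic cap.} Fix $t\ge t_-$ and an order with $\omega_k\le\lambda_k$. Put $\bY=\phi_t(\bW)^{(k)}$, $\bE^\circ=\bY-\EE\bY$ and $\bGamma=\EE\bY-\bM_k$. We may take $B=2t^k$ and $\sigma^2=pt^{2k}+\int_p^1q^{2k}$, because the latter bounds $\EE\min\{Z,t\}^{2k}$.

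The quantile function of $|W_{ij}|$ is at most $q$. Using this and then the concavity of $\Psi_k$,
\begin{equation}\label{eq:bias}
\sum_{j\ne i}|\Gamma_{ij}|\le\sum_{j\ne i}\EE\big[|W_{ij}|^k\ind{|W_{ij}|>t}\big]
\le\sum_{j\ne i}\Psi_k\big(\PP(|W_{ij}|>t)\big)\le KN\Psi_k(p).
\end{equation}
On the diagonal, $\Gamma_{ii}=-\|\bx_i[k]\|^2$. Since $\bx_i[k]\bx_i^\top[k]\preceq\mu_k\bDelta_k\preceq N\bDelta_k/2$, we have $\sum_{j\ne i}\bx_j[k]\bx_j^\top[k]\succeq N\bDelta_k/2$. Therefore
\[
\tfrac12N\lambda_k\|\bx_i[k]\|^2\le\sum_{j\ne i}(\bx_i^\top[k]\bx_j[k])^2\le Nz_k^2,
\]
that is,
\begin{equation}\label{eq:diag}
\|\bx_i[k]\|^2\le2z_k^2/\lambda_k .
\end{equation}
By \eqref{eq:omegabounds}, the right side is at most $2\omega_k^2/(p\lambda_k)\le2N\omega_k$. In Proposition~\ref{prop:remainder} we may thus take
\begin{equation}\label{eq:params}
\beta=KN\Psi_k(p)+2z_k^2/\lambda_k,\qquad\rho=(K+3)N(\omega_k+pt^k),
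\end{equation}
provided that $\rho\le c\Lambda$.

Now let $t=q(\delta/N^2)$. Then $t\ge t_-$, and $\phi_t(\bW)=\bW$ with probability at least $1-\delta$. Applying the proposition with $\alpha+1$ and taking a union bound over $\mathcal K$ proves (b).

\emph{Step 2: location of the random cap.} Let $m=\lceil\log N\rceil$. If $T>t_+$, some node has $m$ incident weights of magnitude above $t_+$. Hence
\[
\PP(T>t_+)\le N\binom Nm(p/K)^m\le N(e/K)^{\log N}.
\]
For $t<t_-$, there is a node whose expected number of incident weights of magnitude above $t$ exceeds $K\log N$. On $\{T\le t\}$ that number is less than $\log N$. Chernoff's bound gives $\PP(T\le t)\le N^{-K/8}$, and letting $t\uparrow t_-$ gives $\PP(T<t_-)\le N^{-K/8}$. We fix $K=K(\alpha)$ so that $T\in[t_-,t_+]$ with probability at least $1-N^{-\alpha}/2$.

\emph{Step 3: dependence between the cap and the graph.} Fix a pair $l<l'$ and condition on a value of $W_{ll'}$ with $t:=|W_{ll'}|\in[t_-,t_+]$. The other weights keep their joint law. The $(l,l')$ and $(l',l)$ entries of $\bE^\circ$ in Step~1 are now deterministic, and moving them into $\bGamma$ increases $\beta$ by at most $2t^k$. Furthermore,
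\[
pt^k\le p\,q(p/K)^k\le K\Psi_k(p/K)\le K\Psi_k(p).
\]
So when $\omega_k\le c\lambda_k$, Proposition~\ref{prop:remainder} applies conditionally to $\phi_t(\bW)^{(k)}$, with
\begin{equation}\label{eq:params2}
\beta=3KN\Psi_k(p)+2z_k^2/\lambda_k,\qquad\rho=CN\omega_k.
\end{equation}
Use it with $\alpha+4$, integrate over $W_{ll'}$, and take a union bound over all pairs and all orders. Since $T$ always equals one of the $|W_{ll'}|$, we reach the following conclusion. With probability at least $1-N^{-\alpha}$, we have $T\ge t_-$, and \eqref{eq:linear}--\eqref{eq:remainder} hold for $\phi_T(\bW)^{(k)}$ with the parameters \eqref{eq:params2}, at all the orders in (a). This proves (a).
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $k\ge1$ and assume the hypotheses of \cite[Theorem 3.1]{marenco}: the latent sequences are i.i.d., $\EE[\bx_1[k]\bx_1^\top[k]]$ has full rank, and the weights are conditionally sub-Weibull with parameter $\theta$ and uniformly bounded constants. Then, for each $\alpha>0$ and large $N$, both $\hX[k]$ and $\tX[k]$ are within distance $C\sqrt{(\log N)/N}$ of $\bX[k]$ with probability at least $1-N^{-\alpha}$. Here $C$ does not depend on $N$.
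\end{corollary}

\begin{proof}
There is an envelope with $q(u)=b\log^\theta(2/u)$ on $(0,1)$. Almost every pair of positions satisfies $|\bx^\top\by|\le z_k$. Squaring, averaging over $\by$ and using the rank condition shows that the positions are bounded. By Hoeffding's inequality, $\lambda_k\ge c$ and $\mu_k\le C$ outside an event of exponentially small probability. For $\delta=N^{-\alpha-1}$ we have $\omega_k\le\hat\omega_k\le2\sqrt{pz_{2k}}+Cp\log^{k\theta}N=O(\sqrt p)$. Now apply Theorem~\ref{thm:consistency} conditionally, with $\alpha+1$.
\end{proof}

\begin{remark}[Comparison at fixed order]
Corollary~\ref{cor:fixed} improves \eqref{eq:old} when $k\theta>1/2$. Its rate is the one familiar from light-tailed theory~\cite{abbe,chen}; the main content of Theorem~\ref{thm:consistency} is its dependence on $k$.

For $k\theta<1/2$, the bound \eqref{eq:old} cannot hold in general. Bernoulli$(1/2)$ weights are sub-Weibull for every $\theta>0$, with $d=1$ and all positions equal to $2^{-1/2}$. By Proposition~\ref{prop:remainder}, the error at node $i$ is $\sqrt2(\deg_i-N/2)/N+O(p)$, uniformly in $i$ whp. The maximum degree is $N/2+(1+o(1))\sqrt{(N\log N)/2}$ whp \cite[Ch.~3]{bollobas}, so the largest error has exact order $\sqrt p$. In this example every row of $\bW^{(k)}-\bM_k$ has norm $\sqrt N/2$, which also rules out the polylogarithmic spectral bound in \cite[Lemma A.3]{marenco}. None of our proofs relies on the results of that paper.
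\end{remark}

\subsection{Optimality}

We next show that $\omega_k$ is the right rate, whatever the envelope and the order. Let $\mathcal P_k(Z,\lambda)$ be the set of WRDPGs on $N$ nodes in dimension $d$ that have envelope $Z$ and satisfy $\lambda_k\ge\lambda$ and $\mu_k\le3d$.

\begin{theorem}\label{thm:lower}
Let $Z$ be as in Definition~\ref{def:envelope}, let $k\ge1$, and let $0<\lambda\le z_k/(8d)$, with $\lambda=z_k/8$ if $d=1$. For $N\ge N_0(d)$, every estimator $\check\bX$ satisfies
\[
\sup_{\mathcal P_k(Z,\lambda)}\PP\left(\dist\big(\check\bX,\bX[k]\big)\ge\frac{\min\{\omega_k,\lambda\}}{160\sqrt{d\lambda}}\right)\ge\frac12 .
\]
\end{theorem}

When $\omega_k\le c\lambda$, the minimax error is therefore $\omega_k/\sqrt\lambda$ up to constants depending only on $d$. The capped ASE attains it without knowing $Z$ or $\lambda$. When $\omega_k>c\lambda$, every estimator has worst-case error at least of order $\sqrt\lambda$, the scale of the weakest latent direction.

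\begin{proof}
We perturb one node of a block model, in a way that preserves the dimension $d$ at \emph{all} orders.

\emph{The perturbation.} If the first term of $\omega_k$ in \eqref{eq:omega} is at least the second, let $h(u)=\ind{u\le p}$. Otherwise let
\[
h(u)=\sqrt p\;q(u)^k\,\ind{u>p}\Big/\Big(\int_p^1q^{2k}\Big)^{1/2}.
\]
In the second case $h\le1$, because $pq(p)^k\le\Psi_k(p)\le(p\int_p^1q^{2k})^{1/2}$. Put $h_l:=\int_0^1hq^l$. In both cases,
\[
0\le h\le1,\qquad\int_0^1h^2=p,\qquad\omega_k/2\le h_k\le\omega_k.
\]

\emph{The models.} Split the nodes into $d$ blocks, each of size at least $N/(2d)+1$. Set
\[
\tau=2d\lambda/z_k\le\tfrac14,\qquad\bB=\tfrac14\mathbf 1\mathbf 1^\top+\tau\bI,\qquad\kappa=\tfrac1{10}\min\{1,\lambda/\omega_k\}.
\]
Attach an independent uniform variable $\zeta$ to each pair of nodes. Under $\PP_0$, a pair in blocks $r,r'$ gets weight $q(\zeta)$ with probability $B_{rr'}$, and weight zero otherwise. For each node $i$ in block~1, define $\PP_i$ by raising that probability to $B_{11}+\kappa h(\zeta)$ for the pairs that join $i$ to block~1. All these laws have envelope $Z$.

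Under $\PP_i$, give every node $j\ne i$ of block $r$ the positions $\bx_j[l]=\sqrt{z_l}\,\bB^{1/2}\be_r$, and set
\[
\bx_i[l]=\sqrt{z_l}\,\bB^{1/2}\be_1+\kappa h_lz_l^{-1/2}\bB^{-1/2}\be_1,\qquad l\ge1.
\]
Then $\bx_i^\top[l]\bx_j[l]=z_lB_{1r}+\kappa h_l\ind{r=1}=\EE W_{ij}^l$, so $\PP_i$ is a WRDPG in dimension $d$. Also $\bDelta_k\succeq z_k\bB/(2d)$. This gives $\lambda_k\ge\lambda$ and
\[
\mu_k\le2d\Big(1+\frac{\kappa h_k}{z_k\tau}\Big)^2\le2d\Big(1+\frac1{20}\Big)^2\le3d.
\]
Hence $\PP_i\in\mathcal P_k(Z,\lambda)$.

\emph{Separation.} We have $(\bB^{-1})_{11}\ge1/(2\tau)$. For $d\ge2$ this holds because $\bB$ acts as $\tau\bI$ on $\mathbf 1^\perp$, and for $d=1$ because $\tau=1/4$. At order $k$, node $i$ is therefore displaced by
\[
s_0:=\kappa h_k\sqrt{(\bB^{-1})_{11}/z_k}\ge\frac{\min\{\omega_k,\lambda\}}{40\sqrt{d\lambda}}.
\]
Let $i,i',j$ be distinct nodes of block~1. Rows $i$ and $j$ of $\bX[k]$ are at distance $s_0$ under $\PP_i$, and they coincide under $\PP_{i'}$. The two position matrices are thus at least $s_0/2$ apart in $\dist$. An estimate with error below $s_0/4$ consequently identifies $i$.

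\emph{Information.} The Kullback--Leibler divergence of Bernoulli$(u)$ from Bernoulli$(v)$ is at most $(u-v)^2/(v(1-v))$. Revealing the variables $\zeta$ and the Bernoulli outcomes can only increase the divergence. Since $B_{11}\in[1/4,1/2]$,
\[
\mathrm{KL}(\PP_i\|\PP_0)\le\tfrac{16}3N\kappa^2\int_0^1h^2\le\tfrac1{18}\log N.
\]
Fano's inequality says that if $M$ laws are within divergence $H$ of a common law, then any rule for identifying them has worst-case error probability at least $1-(H+\log2)/\log M$; see \cite[Ch.~2]{tsybakov}. Here $M\ge N/(2d)$, so this probability exceeds $1/2$ for $N\ge N_0(d)$.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $Z$ and $d$, and let $k=k_N$ be any sequence. There is an estimator with $\dist(\check\bX,\bX[k])/\sqrt{z_k}\to0$ in probability, uniformly over $\mathcal P_k(Z,z_k/(8d))$, if and only if $\Psi_k(p)/z_k\to0$. In that case the capped ASE is such an estimator.
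\end{corollary}

\begin{proof}
By \eqref{eq:omegabounds}, the condition is equivalent to $\omega_k/z_k\to0$. If it holds, apply Theorem~\ref{thm:consistency}(a) with $\mathcal K=\{k\}$. If it fails, apply Theorem~\ref{thm:lower} along a subsequence.
\end{proof}

The three conditions in Section~\ref{ex:three} are thus the exact ranges of recoverable orders for uniform, Weibull and log-normal envelopes.

\subsection{Thresholds for Weibull-type weights}\label{sec:phase}

We now locate the orders at which the plain ASE loses first its optimality and then its consistency. Recall that $\gamma_c\log(2e/\gamma_c)=1$, and define
\[
a(\gamma):=\begin{cases}\frac12-\gamma\log2,&0<\gamma\le\frac12,\\[2pt]1-\gamma\log(e/\gamma),&\frac12<\gamma<1,\end{cases}
\qquad
\hat a(\gamma):=\begin{cases}\frac12-\gamma\log2,&0<\gamma\le\frac{\gamma_c}2,\\[2pt]1-\gamma\log(2e/\gamma),&\frac{\gamma_c}2<\gamma<\gamma_c.\end{cases}
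\]
Both functions are positive. The inequality $1-\gamma\log(2e/\gamma)<\frac12-\gamma\log2$ is equivalent to $2\gamma\log(e/\gamma)>1$, and hence to $2\gamma>\gamma_c$. So $\hat a$ is the minimum of its two formulas, and $\hat a<a$ exactly on $(\gamma_c/2,\gamma_c)$.

\begin{theorem}\label{thm:phase}
Suppose that Assumption~\ref{ass:weibull} holds.
\begin{enumerate}
\item[(a)] For every $\gamma<1$, whp $\dist(\tX[k],\bX[k])\le\sqrt{z_k}\,N^{-a(\gamma)+o(1)}$. The exponent $a(\gamma)$ is minimax optimal over $\mathcal P_k(Z,z_k/(8d))$.
\item[(b)] If $\gamma<\gamma_c$, then $\dist(\hX[k],\bX[k])\doteq\sqrt{z_k}\,N^{-\hat a(\gamma)}$.
\item[(c)] If $\gamma_c<\gamma<1$, there is $\eta>0$ such that whp $\dist(\hX[k],\bX[k])\ge\sqrt{z_k}\,N^\eta$, while all but $o(N)$ rows of $\hX[k]$ have norm at most $\sqrt{z_k}\,N^{-\eta}$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) hold for every sequence of graphs satisfying the assumption, not only in the worst case. Past $\gamma_c$, some rows of the plain ASE become far too large and almost all the others collapse to the origin.

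\begin{proof}
Put $t_s:=b(s\log N)^\theta$ and $f(s):=\gamma\log(es/\gamma)$. Lemma~\ref{lem:moments} in Appendix~\ref{app:moments} gives, for fixed $s>0$,
\begin{equation}\label{eq:exponents}
\PP(|W_{ij}|>t_s)\doteq N^{-s},\qquad q(N^{-s+o(1)})^k\doteq t_s^k\doteq z_kN^{f(s)},\qquad\omega_k\doteq z_kN^{-a(\gamma)}.
\end{equation}
We use the notation of Proposition~\ref{prop:remainder} with $\bX=\bX[k]$. Since $N\lambda_k=\Lambda\le\|\bD\|\le N\ti\bX^2$, inequality \eqref{eq:diag} and Assumption~\ref{ass:weibull} give
\begin{equation}\label{eq:scales}
\Lambda\doteq\|\bD\|\doteq Nz_k,\qquad\ti\bX^2\doteq z_k,\qquad\nu\doteq N^{-1/2}.
\end{equation}

\emph{Upper bounds.} Part (a) follows from \eqref{eq:exponents} and Theorems~\ref{thm:consistency}(a) and~\ref{thm:lower}. For $\gamma<\gamma_c$ and $\delta=1/\log N$, we have
\[
\hat\omega_k\doteq z_k\big(N^{-a(\gamma)}+N^{f(2)-1}\big)\doteq z_kN^{-\hat a(\gamma)}.
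\]
Theorem~\ref{thm:consistency}(b) then gives the upper bound in (b).

\emph{The largest weights.} Let $J=\{j:\|\bU_{j\cdot}\|^2\ge1/(2N)\}$. From $d=\sum_j\|\bU_{j\cdot}\|^2\le\frac12+|J|\mu_k/N$ we get $|J|\ge N/(2\mu_k)$. Fix $s\in(7/4,2)$. Then whp:
\begin{enumerate}
\item[(E1)] no node has two incident weights of magnitude above $t_{7/4}$;
\item[(E2)] at least $d$ pairs of nodes in $J$ have a weight of magnitude above $t_s$.
\end{enumerate}
Indeed, (E1) fails with probability at most $N^{3-7/2+o(1)}$. The count in (E2) is a sum of independent indicators with mean $N^{2-s+o(1)}\to\infty$.

\emph{Lower bound in (b).} Let $\bE=\bW^{(k)}-\bM_k$. By Step~1 of the proof of Theorem~\ref{thm:consistency}, \eqref{eq:remainder} holds whp with $\rho=CN\hat\omega_k$ and with $\beta$ as in \eqref{eq:params}. We have $\nu\ll1$ and $\rho\ll\Lambda$. Since $\gamma<1/2$, Lemma~\ref{lem:moments} also gives $\beta\ll\sqrt{Nz_{2k}}\doteq N\omega_k$, so that $\beta\ll\rho$. Hence
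\[
\ti{\bR'}\ll\nu\rho/\sqrt\Lambda\doteq\sqrt{z_k}\,N^{-\hat a(\gamma)}.
\]
The rows of $\bP$ have $\ell_1$ norm at most $\sqrt{\mu_k}$, and $(\bI-\bP)\bX=\mathbf 0$. Therefore
\[
(1+\sqrt{\mu_k})\dist(\hX[k],\bX)\ge\ti{(\bI-\bP)\hX[k]}\ge\|\bD\|^{-1/2}\ti{\bE\bU}-\ti{\bR'}.
\]
By \eqref{eq:scales}, it remains to show that for each $\eta>0$, whp,
\begin{equation}\label{eq:goal}
\ti{\bE\bU}\ge z_kN^{1/2-\hat a(\gamma)-\eta}.
\end{equation}

Suppose first that $\gamma\le\gamma_c/2$, so that $z_kN^{1/2-\hat a(\gamma)}\doteq\sqrt{z_{2k}}$. The first row of $\bE\bU$ differs from the vector $\bxi_1^\top$ of Lemma~\ref{lem:moments} by at most $\nu\ti\bX^2\ll\sqrt{z_{2k}}$. The covariance bound and the normal limit in that lemma give \eqref{eq:goal}.

Suppose next that $\gamma>\gamma_c/2$. Take $s$ close enough to 2 that $f(s)-1>-a(\gamma)$, and let $\bE'=\phi_{t_{7/4}}(\bW)^{(k)}-\bM_k$. By \eqref{eq:linear} and \eqref{eq:params}, whp
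\[
\ti{\bE'\bU}\le C\nu N(\omega_k+pt_{7/4}^k)\ll t_s^k/\sqrt N.
\]
Let $\{i,j\}$ be a pair from (E2). By (E1), the only nonzero entry in row $i$ of $\bE-\bE'$ is the $j$-th. Thus
\[
\|\row{(\bE-\bE')}\bU\|\ge(t_s^k-t_{7/4}^k)/\sqrt{2N}\ge t_s^k/(2\sqrt N).
\]
It follows that $\ti{\bE\bU}\ge z_kN^{f(s)-1/2-o(1)}$. Since $f(2)-\frac12=\frac12-\hat a(\gamma)$, taking $s$ close to 2 proves \eqref{eq:goal}.

\emph{Proof of (c).} Now $f(2)>1$, so we can choose $s\in(7/4,2)$ with $f(s)>1$. By (E1), any $d$ pairs from (E2) are disjoint. Consider the principal submatrix of $\bW^{(k)}$ on their $2d$ endpoints. It is a direct sum of $d$ blocks with eigenvalues $\pm|W_{ij}|^k$, plus a matrix with entries at most $t_{7/4}^k$ in magnitude. By interlacing and Weyl's inequality, the $d$ largest eigenvalues of $\bW^{(k)}$ are at least $t_s^k-2dt_{7/4}^k\ge t_s^k/2$. Consequently
\[
\ti{\hX[k]}^2\ge\|\hX[k]\|_F^2/N\ge t_s^k/(2N)\doteq z_kN^{f(s)-1}.
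\]
Together with \eqref{eq:scales}, this proves the first claim.

For the second claim, let $t'=q(1/(N\log N))$ and $\bY'=\phi_{t'}(\bW)^{(k)}$. Let $I$ be the set of nodes with no incident weight of magnitude above $t'$. Its complement has expected size at most $N/\log N$. By Bernstein's inequality, whp all absolute row sums of $\bY'$ are at most $2Nz_k+C(t')^k\log N$. Since $f(1)\le1$, this gives $\|\bY'\|\le z_kN^{1+o(1)}$. The rows of $\bW^{(k)}$ and $\bY'$ indexed by $I$ agree, and $\hX[k]=\bW^{(k)}\hU\hD^{-1/2}$. Therefore
\[
\frac1N\sum_{i\in I}\|\row{\hX[k]}\|^2\le\frac{2d\|\bY'\|^2}{Nt_s^k}\le z_kN^{1-f(s)+o(1)}\ll z_k .
\]
Markov's inequality, applied to $|I^c|$ and to this average, completes the proof.
\end{proof}

\begin{remark}
For $\gamma>1$, formula \eqref{eq:laplace} below gives $\Psi_k(p)/z_k\to1$. By Corollary~\ref{cor:iff}, no estimator is then uniformly consistent. A bound based on the variance of $W_{ij}^k$, as in~\cite{wangfan}, corresponds to the exponent $\frac12-\gamma\log2$. This is suboptimal for $\gamma>1/2$, and it gives no consistency past $\gamma=1/(2\log2)\approx0.72$.
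\end{remark}

\subsection{Asymptotic normality}\label{sec:clt}

The normal approximation at a given node also survives at logarithmic orders. For the plain ASE it holds all the way to $\gamma_c$, although the largest row error is already polynomially too large past $\gamma_c/2$.

\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{ass:weibull} holds. Let $i=i_N$ be a deterministic node, and define
\[
\bSigma_{k,i}:=\bDelta_k^{-1}\Big[\frac1N\sum_{j\ne i}\Var(W_{ij}^k)\,\bx_j[k]\bx_j^\top[k]\Big]\bDelta_k^{-1}.
\]
If $\gamma<1/2$, there are random $\bQ_N\in O(d)$ such that
\begin{equation}\label{eq:clt}
\sqrt N\,\bSigma_{k,i}^{-1/2}\big(\tX[k]\bQ_N-\bX[k]\big)_{i\cdot}^\top\xrightarrow{\ \mathcal L\ }\mathcal N(\mathbf 0,\bI).
\end{equation}
If $\gamma<\gamma_c$, the same statement holds for $\hX[k]$. If $1/2<\gamma<1$ and $\bQ_N$ attains $\dist(\tX[k],\bX[k])$, the left side of \eqref{eq:clt} tends to zero in probability.
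\end{theorem}

\begin{proof}
Write $\sigma^2=z_{2k}$. After a rotation we may assume that $\bX[k]=\bU\bD^{1/2}$. With $\bxi_i$ as in Lemma~\ref{lem:moments}, the vector $\bD^{-1/2}\bxi_i$ has covariance $\bSigma_{k,i}/N$. By that lemma and \eqref{eq:scales},
\[
\lambda_{\min}(\bSigma_{k,i}/N)\ge N^{-o(1)}\sigma^2/\Lambda,\qquad\sigma/\sqrt\Lambda\doteq\sqrt{z_k}\,N^{\gamma\log2-1/2}.
\]
For $\gamma>1/2$ we have $a(\gamma)>\frac12-\gamma\log2$, so the last claim follows from Theorem~\ref{thm:phase}(a).

For $\gamma<1/2$, the lemma shows that $\sqrt N\bSigma_{k,i}^{-1/2}\bD^{-1/2}\bxi_i$ is asymptotically standard normal, since it is a deterministic orthogonal transform of $\Cov(\bxi_i)^{-1/2}\bxi_i$. The error in row $i$ is $\row\bE\bU\bD^{-1/2}+\row\bR$. It thus suffices to prove, for each estimator, that
\begin{equation}\label{eq:cltgoal}
\|\row\bE\bU-\bxi_i^\top\|\ll\sigma\qquad\text{and}\qquad\sqrt\Lambda\,\|\row\bR\|\ll\sigma .
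\end{equation}

\emph{Capped ASE.} Here $\bE=\phi_T(\bW)^{(k)}-\bM_k$, and we work on the event from Step~3 of the proof of Theorem~\ref{thm:consistency}. By Lemma~\ref{lem:moments}, the parameters \eqref{eq:params2} satisfy $\beta\ll\rho\doteq\sigma\sqrt N\ll\Lambda$. So \eqref{eq:remainder} gives the second relation in \eqref{eq:cltgoal}. Since $T\ge t_-$,
\[
\|\row\bE\bU-\bxi_i^\top\|\le\nu\Big(\|\bx_i[k]\|^2+\sum_{j\ne i}|W_{ij}|^k\ind{|W_{ij}|>t_-}\Big).
\]
By \eqref{eq:bias} and \eqref{eq:diag}, the right side has expectation at most $\nu\beta\ll\sigma$. Markov's inequality gives the first relation.

\emph{Plain ASE.} Here $\bE=\bW^{(k)}-\bM_k$. The first relation in \eqref{eq:cltgoal} involves only the diagonal entry and follows from \eqref{eq:scales}. The uniform bound \eqref{eq:remainder} is too weak near $\gamma_c$, so we use the row-wise Lemma~\ref{lem:det} of Appendix~\ref{app:remainder}, with its notation. It applies whp, because $\|\bE\|\le\Lambda/8$ by \eqref{eq:linear}.

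The off-diagonal entries of $\bE$ are centered with variance at most $\sigma^2$. The diagonal entries are deterministic and, for large $N$, at most $\sigma$ in magnitude. Hence $\EE[\|\row\bE\bA\|^2\mid\bA]\le\sigma^2\|\bA\|_F^2$ for any $\bA$ independent of row $i$. Computing second moments gives
\[
\|\row\bE\bU\|+\|\bU^\top\bE\bU\|=O_\PP(\sigma),\qquad
\|\row\bE\|+\|\bE\bU\|+\|\bE^{[i]}\bU\|=O_\PP(\sigma\sqrt N).
\]
Let $\epsilon_0=\sigma\sqrt N/\Lambda\ll1$. The matrix $\bV^{[i]}$ is independent of row $i$, and $\|\bV^{[i]}\|\le2\|\bE^{[i]}\bU\|/\Lambda=O_\PP(\epsilon_0)$. Thus $\|\row\bE\bV^{[i]}\|=O_\PP(\sigma\epsilon_0)$. Next, \eqref{eq:A3} gives $\|\bV-\bV^{[i]}\|=O_\PP(\sigma\sqrt{\mu_k}/\Lambda)$, and so
\[
\|\row\bE\bV\|\le\|\row\bE\bV^{[i]}\|+\|\row\bE\|\,\|\bV-\bV^{[i]}\|=O_\PP(\sigma\epsilon_0\sqrt{\mu_k}).
\]
Substituting into \eqref{eq:A1} yields $\sqrt\Lambda\|\row\bR\|=O_\PP\big(\sigma(\nu+\epsilon_0\sqrt{\mu_k})\big)$. This proves \eqref{eq:cltgoal}.
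\end{proof}

\begin{remark}
Capping costs no first-order efficiency at fixed $k$. In the setting of Corollary~\ref{cor:fixed}, both estimators have $\rho=O(\sqrt{N\log N})$ and $\beta=N^{o(1)}$. The argument given for the capped ASE then shows that, at a given node, both errors equal $\bD^{-1/2}\bxi_i$ up to a term of size $N^{-1+o(1)}$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We determined which terms of the WRDPG latent sequence can be estimated from one graph, and at what rate. A single data-driven cap makes the spectral embedding minimax optimal across orders and weight distributions. For Weibull-type weights it extends the range of consistently estimated orders by a factor $1/\gamma_c\approx2.68$. It extends the range with an optimal error exponent by a factor $2/\gamma_c\approx5.36$.

Some questions remain open. Our minimax statements concern deterministic positions of bounded coherence. We have not proved the lower bound for i.i.d.\ latent sequences, and we do not claim that the factor $\sqrt{\mu_k}$ is sharp. The plain ASE at $\gamma=\gamma_c$, and the limit law of the capped ASE for $\gamma\ge1/2$, require a finer analysis. Finally, we have taken the dimension $d$ to be known.

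\appendix

\section{Proof of Proposition~\ref{prop:remainder}}\label{app:remainder}

We start with a deterministic lemma, in the notation of the proposition. Write $\hX=\hU\hD^{1/2}$, $\hP=\hU\hU^\top$ and $\bV=(\bI-\hP)\bU$. Let $\bE^{[i]}$ be $\bE$ with row and column $i$ set to zero, so that $\|\bE^{[i]}\|\le\|\bE\|$. A superscript $[i]$ marks the objects built from $\bX\bX^\top+\bE^{[i]}$. By convention, $\bV^{[i]}=\mathbf 0$ if $\|\bE^{[i]}\|>\Lambda/8$.

\begin{lemma}\label{lem:det}
Let $\bE$ be symmetric with $\|\bE\|\le\Lambda/8$. Then $\|\bV\|\le2\|\bE\bU\|/\Lambda$. Moreover, with $g:=\|\bU^\top\bE\bU\|+\|\bE\bU\|^2/\Lambda$, there are $\bQ\in O(d)$ and an absolute constant $C$ such that, for all $i$,
\begin{align}
\sqrt\Lambda\max\{\|\row\bR\|,\|\bR'_{i\cdot}\|\}&\le C\big(g\|\row\bU\|+\|\row\bE\bV\|+\|\row\bE\bU\|\,\|\bE\bU\|/\Lambda\big),\label{eq:A1}\\
\Lambda\|\row\bV\|&\le C\big(\|\row\bU\|\,\|\bE\bU\|+\|\row\bE\bU\|+\|\row\bE\bV\|\big),\label{eq:A2}\\
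\Lambda\|\bV-\bV^{[i]}\|&\le C\big(\|\row\bU\|\,\|\row\bE\|+\|\row\bE\bU\|+\|\row\bE\bV^{[i]}\|\big).\label{eq:A3}
\end{align}
\end{lemma}

\begin{proof}
After a rotation we may assume that $\bX=\bU\bD^{1/2}$. By Weyl's inequality, $\hD\succeq\frac78\Lambda\bI$ and $\|\bY(\bI-\hP)\|\le\Lambda/8$. Multiplying $\bY\bU=\bU\bD+\bE\bU$ by $\bI-\hP$ gives $\bV\bD=\bY\bV-(\bI-\hP)\bE\bU$. Hence $\|\bV\|\le\|\bV\|/8+\|\bE\bU\|/\Lambda$, so $\|\bV\|\le2\|\bE\bU\|/\Lambda\le1/4$.

\emph{Proof of \eqref{eq:A1}.} Since $\hX\hX^\top=\bY\hP$,
\[
\bU^\top\hX\hX^\top\bU=\bD+\bG,\qquad\bG:=\bU^\top\bE\bU-\bV^\top\bY\bV,
\]
and $\|\bG\|\le g\le2\|\bE\bU\|\le\Lambda/4$. Define $\bS=(\bD+\bG)^{1/2}$ and $\bQ=\hX^\top\bU\bS^{-1}$. Then $\bQ^\top\bQ=\bI$ and $\|\bS^{-1}\|\le2/\sqrt\Lambda$. The identity $\bS(\bS-\bD^{1/2})+(\bS-\bD^{1/2})\bD^{1/2}=\bG$ implies
\[
\bS-\bD^{1/2}=\int_0^\infty e^{-u\bS}\,\bG\,e^{-u\bD^{1/2}}du.
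\]
Therefore $\|\bS-\bD^{1/2}\|\le g/\sqrt\Lambda$ and $\|\bS^{-1}-\bD^{-1/2}\|\le2g/\Lambda^{3/2}$.

Now $\hX\bQ=\bY(\bU-\bV)\bS^{-1}$ and $\bU^\top\hX\bQ=\bS$. Together with $(\bI-\bP)\bY=(\bI-\bP)\bE$, these give
\[
\bR'=-\bU\bU^\top\bE(\bU-\bV)\bS^{-1}-\bE\bV\bS^{-1}+\bE\bU(\bS^{-1}-\bD^{-1/2}),\qquad
\bR=\bR'+\bU(\bS-\bD^{1/2}).
\]
Taking row $i$ and using $\|\bU^\top\bE(\bU-\bV)\|\le2g$ proves \eqref{eq:A1}.

\emph{Proof of \eqref{eq:A2}.} The square matrix $\hU^\top\bU$ has Gram matrix $\bI-\bV^\top\bV\succeq\bI/4$. So every row vector $\mathbf a$ satisfies
\begin{equation}\label{eq:swap}
\|\mathbf a\hU\|\le2\|\mathbf a\hU\hU^\top\bU\|=2\|\mathbf a(\bU-\bV)\|.
\end{equation}
From $\bU^\top\bV=\bV^\top\bV$ and $(\bI-\bP)\hU=(\bI-\bP)\bE\hU\hD^{-1}$ we obtain
\[
\bV=\bU\bV^\top\bV-(\bI-\bP)\bE\hU\hD^{-1}\hU^\top\bU.
\]
Thus $\|\row\bV\|\le\|\row\bU\|\|\bV\|^2+2(\|\row\bE\hU\|+\|\row\bU\|\|\bE\bU\|)/\Lambda$. Applying \eqref{eq:swap} with $\mathbf a=\row\bE$ gives \eqref{eq:A2}.

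\emph{Proof of \eqref{eq:A3}.} Let $\mathbf F=(\bI-\hP)\hU^{[i]}$. The projections $\hP$ and $\hP^{[i]}$ have equal rank, so $\|\bV-\bV^{[i]}\|\le\|\hP-\hP^{[i]}\|=\|\mathbf F\|$. The eigenvalue equation for $\hU^{[i]}$ gives
\[
\mathbf F\hD^{[i]}=\bY\mathbf F-(\bI-\hP)(\bE-\bE^{[i]})\hU^{[i]}.
\]
Since $\bE-\bE^{[i]}$ is supported on row and column $i$, it follows that
\[
\tfrac34\Lambda\|\mathbf F\|\le\|(\bE-\bE^{[i]})\hU^{[i]}\|\le\|\row\bE\hU^{[i]}\|+\|\row\bE\|\,\|\hU^{[i]}_{i\cdot}\|.
\]
Row $i$ of $\bE^{[i]}$ vanishes, so \eqref{eq:A2} applied to $\bE^{[i]}$ gives $\|\bV^{[i]}_{i\cdot}\|\le C\|\row\bU\|$. Then \eqref{eq:swap}, applied to $\bE^{[i]}$, gives $\|\hU^{[i]}_{i\cdot}\|\le C\|\row\bU\|$ and $\|\row\bE\hU^{[i]}\|\le2\|\row\bE\bU\|+2\|\row\bE\bV^{[i]}\|$. This proves \eqref{eq:A3}.
\end{proof}

We also need Bernstein's inequality \cite[Theorem 1.4]{tropp}. If $\bS_l$ are independent, centered, symmetric $n\times n$ matrices with $\|\bS_l\|\le L$ and $\|\sum_l\EE\bS_l^2\|\le v$, then
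\[
\PP\Big(\Big\|\sum_l\bS_l\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).
\]

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:remainder}}]
Note that $N^{-1/2}\le\nu\le1$ and $\|\bGamma\|\le\beta$. We use Bernstein's inequality in three ways.
\begin{itemize}
\item For $\bE^\circ$ we take $v=N\sigma^2$ and $L=B$.
\item For each entry of $\bU^\top\bE^\circ\bU$ we take $v=4\sigma^2$ and $L=2B\nu^2$.
\item For each entry of $\bE^\circ_{i\cdot}\bA$, where $\bA\in\{\bU,\bV^{[i]}\}$, we condition on $\bA$, which is independent of row $i$. We take $v=N\sigma^2\ti\bA^2$ and $L=B\ti\bA$. Also $\|\row\bGamma\bA\|\le\beta\ti\bA$.
\end{itemize}
By a union bound, with probability at least $1-N^{-\alpha}$ we have, for all $i$,
\begin{gather*}
\|\bE\|\le C\rho,\qquad\|\bU^\top\bE\bU\|\le C\nu\rho+\beta,\\
\|\row\bE\bU\|\le C\nu\rho,\qquad\|\row\bE\bV^{[i]}\|\le C\rho\ti{\bV^{[i]}}.
\end{gather*}
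For small $c$ this gives \eqref{eq:linear}, and Lemma~\ref{lem:det} applies.

Put $\epsilon=\rho/\Lambda\le c$, $w=\ti\bV$ and $w_i=\|\bV-\bV^{[i]}\|$, so that $\ti{\bV^{[i]}}\le w+w_i$. By \eqref{eq:A3}, $w_i\le C\epsilon(\nu+w+w_i)$. For small $c$ this gives $w_i\le C\epsilon(\nu+w)$. Consequently
\[
\|\row\bE\bV\|\le\|\row\bE\bV^{[i]}\|+\|\bE\|w_i\le C\rho(w+\epsilon\nu).
\]
Inserting this in \eqref{eq:A2} and maximizing over $i$ gives $w\le C\epsilon(\nu+w)$. For small $c$, it follows that $w\le C\epsilon\nu$ and $\|\row\bE\bV\|\le C\nu\rho^2/\Lambda$. Finally, $g\le C(\nu\rho+\beta+\rho^2/\Lambda)$, so \eqref{eq:A1} yields \eqref{eq:remainder}.

The last claim follows from $\ti{\bE\bX(\bX^\top\bX)^{-1}}\le\ti{\bE\bU}/\sqrt\Lambda$ and $\nu\rho+\beta+\rho^2/\Lambda\le3\rho$.
\end{proof}

\section{Consequences of Assumption~\ref{ass:weibull} for moments and row sums}\label{app:moments}

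Recall that $t_s=b(s\log N)^\theta$ and $f(s)=\gamma\log(es/\gamma)$. With $\bU$ the eigenvector matrix of $\bM_k$, define
\[
\bxi_i:=\sum_{j\ne i}\big(W_{ij}^k-\EE W_{ij}^k\big)\bU_{j\cdot}^\top .
\]

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass:weibull}, the following hold.
\begin{enumerate}
\item[(a)] The relations \eqref{eq:exponents} are valid, and $\EE Z^{rk}\doteq z_k^rN^{r\gamma\log r}$ for each fixed real $r\ge1$.
\item[(b)] $\Cov(\bxi_i)\succeq z_{2k}N^{-o(1)}\bI$, uniformly in $i$.
\item[(c)] If $\gamma<1/2$, then $\Psi_k(p)\ll\sqrt{z_{2k}/N}\doteq\omega_k$, and $\Cov(\bxi_i)^{-1/2}\bxi_i$ converges in law to $\mathcal N(\mathbf 0,\bI)$ for any deterministic $i=i_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The tail condition gives $\PP(|W_{ij}|>t_s)\doteq N^{-s}$. It also gives $q(e^{-y})=b((1+o(1))y)^\theta$ as $y\to\infty$. Hence
\[
q(N^{-s+o(1)})^k\doteq t_s^k\doteq t_1^kN^{\gamma\log s}.
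\]
For any $\eta\in(0,1)$ and large $N$, monotonicity gives $q(N^{-s})\le t_{(1+\eta)\max\{s,\eta\}}$ for all $s>0$. Likewise $q(N^{-s})\ge t_{(1-\eta)s}$ for all $s\ge\eta$. We substitute $u=N^{-s}$, apply Laplace's principle to these two bounds, and let $\eta\downarrow0$. For $0\le s_1<s_2\le\infty$ this gives
\begin{equation}\label{eq:laplace}
\int_{N^{-s_2}}^{N^{-s_1}}q(u)^{rk}\,du\doteq t_1^{rk}\,N^{\sup_{s_1<s<s_2}(r\gamma\log s-s)}.
\end{equation}
The formula is unchanged if the endpoints $s_1,s_2$ move by $o(1)$, and it is valid for every $\gamma>0$.

Taking $r=1$ and the whole range gives $z_k\doteq t_1^kN^{\gamma\log\gamma-\gamma}$. Thus $t_s^k\doteq z_kN^{f(s)}$, and the right side of \eqref{eq:laplace} becomes $z_k^rN^{\sup(rf(s)-s)+o(1)}$. The function $rf(s)-s$ is strictly concave. Its maximum is $r\gamma\log r$, attained at $s=r\gamma$. This gives the formula for $\EE Z^{rk}$. Since $p\doteq N^{-1}$ and $\gamma<1$, it also gives
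\[
\Psi_k(p)\doteq z_kN^{f(1)-1},\qquad
\Big(p\int_p^1q^{2k}\Big)^{1/2}\doteq z_kN^{-\frac12+\frac12\sup_{0<s\le1}(2f(s)-s)}=z_kN^{-a(\gamma)}.
\]
Taking $s=1$ in the supremum shows that $f(1)-1\le-a(\gamma)$, with strict inequality when $\gamma<1/2$. This completes (a) and proves the first claim in (c).

(b) We have
\[
\EE W_{ij}^{2k}\ge t_{2\gamma}^{2k}\,\PP(|W_{ij}|>t_{2\gamma})\doteq z_k^2N^{2\gamma\log2}\doteq z_{2k},
\]
whereas $(\EE W_{ij}^k)^2\le z_k^2\ll z_{2k}$. So $\Var(W_{ij}^k)\doteq z_{2k}$, uniformly in $i\ne j$. The claim follows from $\sum_{j\ne i}\bU_{j\cdot}^\top\bU_{j\cdot}\succeq\bI/2$.

(c) Fix $r>2$. By (a), (b) and $\nu\doteq N^{-1/2}$, the Lyapunov sum of order $r$ for $\Cov(\bxi_i)^{-1/2}\bxi_i$ is at most
\[
N^{1+o(1)}\,\nu^r\,\frac{\EE Z^{rk}}{z_{2k}^{r/2}}\doteq N^{1-r/2+r\gamma\log(r/2)}.
\]
The exponent vanishes at $r=2$, where its derivative is $\gamma-\frac12<0$. It is therefore negative for some $r>2$. Lyapunov's theorem and the Cram\'er--Wold device complete the proof.
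\end{proof}

\end{document}
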